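# When Bypassing Identification Pays: Minimax Regret of Adversarial Online Control for Unknown Linear Systems with Arbitrary Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online control of an unknown stable linear system from a single input–output trajectory. Inputs are bounded, an oblivious adversary chooses bounded disturbances and convex Lipschitz costs, and the benchmark is the best accumulated disturbance-action controller of a given length. The only prior information on the system is a bound $\psi$ on the tail of its impulse response. For every $\psi$ and at least two outputs, we determine two minimax values: the expected regret, and the expected regret plus $T$ times the $\mathcal H_\infty$ error of a reported model. Both are determined up to factors polynomial in $\log T$, the input and output dimensions, the controller length and the input bound. The two values agree for exponential tails. For tails $k^{-s}$ they are $T^{\max\{2/3,\,(s+1)/(2s+1)\}}$ and $T^{(2s+1)/(3s+1)}$, which differ for every $s>0$. Hence, in the worst case, a regret-optimal controller cannot identify the system to the accuracy at which it controls it. The optimal regret is attained by tuning a controller on realized costs, which makes the regret quadratic in the error of a coarse model without any curvature assumption. This algorithm is not computationally efficient. The second value is attained in polynomial time.

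## 1. Introduction

Direct data-driven control rests on the belief that a good controller can be easier to learn than a good model. Methods built on the Fundamental Lemma [20] have renewed interest in this belief. Several works compare them with identification-based designs for systems of fixed finite order [9, 10, 11].

Adversarial online control offers a quantitative test. For a known system, regret $\tilde{\mathcal O}(\sqrt T)$ is achievable under adversarial disturbances and convex costs [2], and long memory has also been studied in that case [7, 8]. For an unknown system, explore-then-commit (ETC) algorithms achieve $\tilde{\mathcal O}(T^{2/3})$ [3, 4]. The rate improves to $\tilde{\mathcal O}(\sqrt T)$ for strongly convex costs [5] or stochastic disturbances [6]. Liu and Chen [1] asked whether identification can be bypassed, and obtained $\tilde{\mathcal O}(T^{2/3})$ from Hankel matrices of an estimated clean trajectory. Their exploration uses many trajectories, and they asked whether one would suffice for a data-driven scheme.

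The $T^{2/3}$ analyses all estimate the system's response, in some representation, and pay $T$ times the estimation error. Their constants grow polynomially with the memory of the system. They leave the underlying question open.

*Can a controller achieve smaller regret than any guarantee that pays for the error of an identified model, and if so, for which systems and by how much?*

We answer this question for every class of stable systems defined by a tail bound $\psi$ on the impulse response. We assume bounded inputs, an oblivious adversary and convex Lipschitz costs, and use the benchmark of [1]. The lower bounds need two outputs. Our contributions are as follows.

First, we determine the minimax expected regret $\mathcal R_\psi(T)$. Second, we determine the minimax value $\mathcal I_\psi(T)$ of regret plus $T$ times model error. The table gives examples, up to the factors described under *Notations*.

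| Tail $\psi(k)$ | Regret | Regret $+\,T\cdot$ model error |
|---|---|---|
| $e^{-k/\tau}$, $1\le\tau\le T$ | $\tau^{1/3}T^{2/3}$ | $\tau^{1/3}T^{2/3}$ |
| $(1+k)^{-s}$, $s\ge1$ | $T^{2/3}$ | $T^{(2s+1)/(3s+1)}$ |
| $(1+k)^{-s}$, $0<s<1$ | $T^{(s+1)/(2s+1)}$ | $T^{(2s+1)/(3s+1)}$ |

Identification therefore costs nothing extra in the exponentially stable setting of [1, 3], but it costs a power of $T$ for every polynomial tail. For $s=1/2$, the tail of diffusion in a half-space, the two rates are $T^{3/4}$ and $T^{4/5}$.

Third, we show that a model with error $\eta$ need only contribute $T\eta^2$ to the regret. Quadratic sensitivity was known under strong convexity [4, 5]. Ours holds for nonsmooth convex costs, at the price of a computationally inefficient algorithm. All our algorithms use one trajectory and output feedback, and need neither controllability nor a bound on the system order.

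Several tools are borrowed. Tuning a controller on measured costs goes back at least to iterative feedback tuning [12]. Our sampling kernel is the Gaussian-core kernel of Bubeck, Eldan and Lee [13], which we combine with the outlier removal of Dunagan and Vempala [14]. The new step is a correction filter that compensates for the nonconvexity caused by model error. Our exploration combines periodic inputs, as in [18], with iterative reweighting [17] and Huber's estimator [16]. The lower bounds use the multiscale random walk of Dekel, Ding, Koren and Peres [15].

Section 2 formulates the problem, and Section 3 treats control with a given model. Section 4 presents the algorithms and Section 5 analyzes them. Section 6 gives the lower bounds, and Section 7 concludes.

*Notations.* Signals are indexed by $t\le T$ and vanish for $t\le0$. The norm $\|\cdot\|$ is Euclidean, $\|x\|_{\Sigma^{-1}}^2=x^\top\Sigma^{-1}x$, and $\mathrm{sat}_r$ is the projection onto the ball of radius $r$.

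A *filter* $F=(F_i)_{i\ge0}$ acts by $(Fx)_t=\sum_iF_ix_{t-i}$, and products of filters are compositions. With $|F_i|$ the sum of the absolute values of the entries, set
$$\|F\|_1=\sum_i|F_i|,\qquad \psi_F(k)=\sum_{i>k}|F_i| .$$
The frequency response is $F(\omega)=\sum_iF_ie^{-\mathrm j\omega i}$, and $\|F\|_\infty=\sup_\omega\|F(\omega)\|_{\rm op}$.

We write $a\lesssim b$, or $a\le\tilde{\mathcal O}(b)$, if $a\le Cb$ with $C$ bounded by a universal polynomial in $m,p,L,U$ and $\log T$. These parameters are introduced below. The factor $C$ never depends on $\psi$. We write $a\asymp b$ if $a\lesssim b\lesssim a$.

## 2. Problem Formulation and Preliminaries

### 2.1 Problem Formulation

Consider the system
$$y_t=z_t+\sum_{i\ge1}G_iu_{t-i},\qquad u_t\in\mathbb R^m,\quad y_t,z_t\in\mathbb R^p,\quad t=1,\dots,T, \tag{1}$$
where $T\ge2$. The *accumulated disturbance* $z$ is the output under zero input. The state-space system $x_{t+1}=Ax_t+Bu_t+w_t$, $y_t=Cx_t+e_t$, $x_1=0$ has this form, with $G_i=CA^{i-1}B$ and $z_t=e_t+\sum_{i\ge1}CA^{i-1}w_{t-i}$.

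At time $t$ the learner observes $y_t$, plays $u_t$, and is then shown the cost function $c_t$. It knows neither $G$ nor $z$.

**Assumption 1.** A nonincreasing *profile* $\psi:\{0,1,\dots\}\to[0,1]$ with $\psi(0)=1$ is known, and
$$G\in\mathcal G_\psi=\{G:\ G_0=0,\ \psi_G(k)\le\psi(k)\text{ for all }k\ge0\}.$$

**Assumption 2.** The sequences $(z_t)$ and $(c_t)$ are fixed before play, and $\|z_t\|\le1$. Each $c_t$ is convex, and $|c_t(y,u)-c_t(y',u')|\le\|y-y'\|+\|u-u'\|$.

**Definition 2.1.** An *accumulated disturbance-action controller* (ADAC) [1], called a disturbance response controller in [4], plays $u=Mz$. For $L,D\ge1$, the benchmark class is
$$\mathbb M=\{M:\ M_i\in\mathbb R^{m\times p},\ M_i=0\text{ for }i\ge L,\ \|M\|_1\le D\}\subset\mathbb R^d,\qquad d=mpL .$$
The regret is
$$\mathtt{rgt}=\sum_{t=1}^Tc_t(y_t,u_t)-\min_{M\in\mathbb M}\sum_{t=1}^Tc_t\big((z+GMz)_t,(Mz)_t\big).$$

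**Assumption 3.** The learner's inputs must satisfy $\|u_t\|\le U$, where $U\ge5D$.

Under these assumptions, a single time step contributes at most $4U$ to the regret.

### 2.2 Two Rates and a Norm

Let $\bar\psi(h)=\frac1h\sum_{k=0}^{h-1}\psi(k)$, and note that $\bar\psi(h)\ge\max\{1/h,\psi(h)\}$. Define
$$\mathcal R_\psi(T)=\min_{1\le h\le T}\Big\{\sqrt{hT}+T\bar\psi(h)\Big\},\qquad 
\mathcal I_\psi(T)=\min_{1\le k\le T}\Big\{k^{1/3}T^{2/3}+T\psi(k)\Big\},$$
where $h$ and $k$ are integers.

Our controllers are held fixed on blocks of $h$ steps. For a signal $x$, let $\|x\|_h$ be the largest value of $(\frac1h\sum_{t\in W}\|x_t\|^2)^{1/2}$ over windows $W$ of $h$ consecutive times. Let $\|F\|_h$ be the induced norm of a filter. It is submultiplicative, and
$$\|F\|_h\le\|F\|_1,\qquad\qquad \|F\|_h\le\sqrt2\,\|F\|_\infty\ \text{ if }F_i=0\text{ for }i>h. \tag{2}$$
The first bound is the triangle inequality. The second holds because $h$ consecutive outputs depend on at most $2h$ consecutive inputs.

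## 3. Simplified Setting: Control with a Given Model

Suppose that the learner holds a model $\hat G$ and a number $\eta$ such that
$$\hat G\in\mathcal G_\psi,\qquad \Delta:=G-\hat G\ \text{ satisfies }\ \|\Delta\|_h\le\eta\le2. \tag{3}$$
Then also $\|\Delta\|_1\le2$ and $\psi_\Delta\le2\psi$.

### 3.1 ADAC with a Correction Filter

The learner estimates the accumulated disturbance, at all times, by $\hat z=\mathrm{sat}_2(y-\hat Gu)$. On a block $\mathcal B$ of $h$ consecutive steps it plays
$$u_t=(M\hat z)_t+\mathrm{sat}_1\big((E\hat z)_t\big),\qquad M\in2\mathbb M, \tag{4}$$
where $E$ is a *correction filter* of any length. This input has norm at most $4D+1\le U$.

Let $(a_t,b_t)$ be the least-norm subgradient of $c_t$ at $(y_t,u_t)$. After the block, the learner can compute its average cost $f$ and a linear functional $\Gamma$ on filters:
$$f=\frac1h\sum_{t\in\mathcal B}c_t(y_t,u_t),\qquad 
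\Gamma(V)=\frac1h\sum_{t\in\mathcal B}\Big(\langle a_t,(\hat GV\hat z)_t\rangle+\langle b_t,(V\hat z)_t\rangle\Big).$$
Note that $|\Gamma(V)|\le4\|V\|_h$. The learner cannot compute the counterfactual cost
$$\varphi(Q)=\frac1h\sum_{t\in\mathcal B}c_t\big((z+GQz)_t,(Qz)_t\big),$$
which is convex in the filter $Q$ and 2-Lipschitz for $\|\cdot\|_1$.

**Lemma 3.1.** *Assume (3), and let $r\ge\eta$, $\|E\|_h\le r$ and $\|E\|_1\lesssim1$. Put*
$$Q=M+E+M\Delta M .$$
*Whatever admissible inputs preceded the block, for every filter $V$,*
$$|f-\varphi(Q)|\lesssim r^2+\bar\psi(h), \tag{5}$$
$$f+\Gamma(V)\le\varphi(Q+V)+\tilde{\mathcal O}\big(r^2+\bar\psi(h)+\eta\|V\|_h\big). \tag{6}$$

So the controller actually implemented is $Q$. The term $M\Delta M$ is unknown, of first order in $\eta$, and quadratic in $M$.

### 3.2 Certainty-Equivalent Algorithm and Regret Guarantee

Run $n\le T/h$ consecutive blocks, and mark the quantities of block $b$ by a subscript. The algorithm $\mathcal A_0$ uses $E=0$, starts from $M^{(1)}=0$, and performs online gradient descent:
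$$M^{(b+1)}=\mathrm{Proj}_{\mathbb M}\big(M^{(b)}-n^{-1/2}\nabla\Gamma_b\big).$$

**Theorem 1.** *Under Assumptions 1–3 and (3), $\mathcal A_0$ satisfies, for every $M^*\in\mathbb M$,*
$$h\sum_{b=1}^n\big(f_b-\varphi_b(M^*)\big)\lesssim\sqrt{hT}+T\bar\psi(h)+T\eta .$$

*Proof.* Apply (6) with $r=\eta$ and $V=M^*-M^{(b)}-M^{(b)}\Delta M^{(b)}$. Since $|\Gamma_b(M^{(b)}\Delta M^{(b)})|\lesssim\eta$,
$$f_b-\varphi_b(M^*)\le\Gamma_b(M^{(b)}-M^*)+\tilde{\mathcal O}(\eta+\bar\psi(h)).$$
The gradients have norm at most $4\sqrt d$, so the first terms sum to $\tilde{\mathcal O}(\sqrt n)$ by the usual bound for gradient descent [19]. ∎

This is the type of guarantee found in [1, 3, 4]. Our aim is to replace $T\eta$ by $T\eta^2$.

## 4. Data-Driven Online Control with a Coarse Model

### 4.1 Estimation from a Single Trajectory

An adversary can concentrate its energy on a few frequencies. We respond by moving input power to the frequencies at which the output is large.

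**Algorithm 1 (exploration).** The parameters are integers $k\ge1$ and $I\ge4\log_2(4k)$. Set
$$\omega_l=\frac{(2l-1)\pi}{8k}\quad(l=1,\dots,4k),\qquad \kappa=\big(2\log(4T^2)\big)^{-1/2}.$$
For each coordinate vector $e$ of $\mathbb R^m$, give every $l$ weight 1 and repeat the following round $I$ times.

1. Normalize the weights to a probability vector $q$, and draw independent uniform signs $\sigma_l$.
2. For $9k$ steps, labelled $\tau=1-k,\dots,8k$, play $u_\tau=\mathrm{sat}_1\big(\kappa\sum_l\sigma_l\sqrt{q_l}\cos(\omega_l\tau)\big)\,e$.
3. Compute $Y_l=\frac1{4k}\sum_{\tau=1}^{8k}y_\tau e^{-\mathrm j\omega_l\tau}$ and $X_l=\sigma_lY_l/(\kappa\sqrt{q_l})$.
4. Call $l$ *jammed* if $\|Y_l\|^2>64q_l$, and double the weight of every jammed $l$.

For each $e$, each $l$, and each real coordinate $X$ of $X_l\in\mathbb C^p$, choose $\hat g\in[-2,2]$ to minimize $|\Phi(\hat g)|$, where
$$\Phi(g)=\sum_{\text{rounds}}\mathrm{sat}_{8/\kappa+2}(X-g).$$
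Among the filters in $\mathcal G_\psi$ with lags at most $k$, return a $\hat G$ that minimizes the largest deviation of the real coordinates of $\hat G(\omega_l)e$ from these estimates.

The last step is a linear program. The algorithm takes $N=9kmI$ time steps and never resets the system.

### 4.2 Algorithm Design

One could try to tune $M$ by bandit convex optimization on the observed costs. This fails because $M\mapsto\varphi(M+M\Delta M)$ need not be convex. We instead keep weights on pairs consisting of a controller and a guess of $\Delta$. We then choose $E$ so that, under each guess, mixing parameters corresponds to mixing the controllers actually implemented.

Lags $\ge T$ never act, so in this construction and its analysis we discard them. Set
$$R^2=2d\log(1+D^2T^2),\qquad R_1^2=4d+8\log T,\qquad \lambda=\frac1{32R^4R_1^2},\qquad J=\lceil\log_2(2UT)\rceil .$$

*Weights.* Let $\Theta=\mathbb M\cap(dT)^{-1}\mathbb Z^d$, which is a $1/T$-net of $\mathbb M$ in $\|\cdot\|_1$. Let $\mathcal V$ be the set of $2mpT$ vertices of the ball $\{\|F\|_1\le2\}$ of $p\times m$ filters. Let $\mathcal P$ be the set of probability vectors $P$ on $\Theta\times\mathcal V$ such that
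$$\Big\|\sum_{F\in\mathcal V}P(\theta,F)F\Big\|_h\le\eta\sum_{F\in\mathcal V}P(\theta,F)\qquad\text{for all }\theta .$$
This set is closed and convex, and it contains the uniform distribution. For a positive $P\in\mathcal P$, the guess attached to $\theta$ is $\Delta_\theta=\sum_FP(F\mid\theta)F$. It satisfies $\|\Delta_\theta\|_h\le\eta$ and $\|\Delta_\theta\|_1\le2$.

*Layers.* We split $\Theta$ into sets that contain no outliers.

**Lemma 4.1.** *For every positive distribution on $\Theta$ there are at most $J$ disjoint nonempty sets, called layers, that carry all but $1/T$ of the mass and have the following property. If $\pi$ is the conditional distribution on a layer $\Lambda$, $\mu$ is its mean, and $\Sigma=\mathrm{Cov}(\pi)+T^{-2}I_d$, then $\|\theta-\mu\|_{\Sigma^{-1}}\le R$ for all $\theta\in\Lambda$.*

*Kernel.* Fix a layer, and put $\Sigma_0=\Sigma/(RR_1)^2$ and $\nu=\mathcal N(\mu,\frac\lambda{2-\lambda}\Sigma_0)$. Following [13], let $K_\theta$ be the density of $(1-\lambda)X+\lambda\theta$ for $X\sim\nu$. Put
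$$K=\sum_\theta\pi(\theta)K_\theta,\qquad w_\theta=K_\theta/K .$$

We also need a random pair $(X,M')$. Draw $X'\sim\nu$ and $\xi\sim\mathcal N(0,\Sigma_0)$ independently. Then draw $\theta'\in\Lambda$ with probabilities
$$\pi(\theta')\Big(1+\mathbf 1\{\|\xi\|_{\Sigma^{-1}}\le1/R\}\;\xi^\top\Sigma^{-1}(\theta'-\mu)\Big). \tag{7}$$
These are nonnegative by Lemma 4.1, and they sum to one. Set
$$X=(1-\lambda)X'+\lambda(\mu+\xi),\qquad M'=(1-\lambda)X'+\lambda\theta' .$$

*Correction.* Write $[M]=M$ if $M\in2\mathbb M$, and $[M]=0$ otherwise. For a bounded measurable map $\mathcal E$ from $\mathbb R^d$ to filters, define
$$\Psi_{\theta,F}(M)=(1-\lambda)\,\mathbb E\Big[\mathcal E(M')+[M']F[M']\ \Big|\ X=\tfrac{M-\lambda\theta}{1-\lambda}\Big]-[M]F[M]. \tag{8}$$
We take $\mathcal E$ to be the solution of
$$\mathcal E(M)=\sum_{\theta\in\Lambda}\pi(\theta)\,w_\theta(M)\,\Psi_{\theta,\Delta_\theta}(M). \tag{9}$$
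Since $\sum_\theta\pi(\theta)w_\theta=1$, the right side is a $(1-\lambda)$-contraction of $\mathcal E$ in the supremum norm. So the solution exists and is unique.

Adding a constant to $c_t$ does not change the regret. We therefore arrange that
$$c_t(0,0)=C_0:=1+2U+128D^2/\lambda .$$

**Algorithm 2 (direct tuning).** The inputs are $\hat G,\eta,h,n$. Set $\gamma=1/(J\sqrt n)$ and $\alpha=\lambda\gamma/(4C_0)$, and let $P_1$ be uniform. For $b=1,\dots,n$:

1. Split the $\theta$-marginal of $P_b$ into layers $\Lambda_j$, with masses $p_j$.
2. Draw $j$ with probability $\rho_j\propto p_j+\gamma$. Build $K,w,\Psi,\mathcal E$ for that layer, and draw $M\sim K$.
3. Play (4) with the pair $([M],\mathcal E(M))$ for one block, and record $f_b$ and $\Gamma_b$.
4. Set $\ell_b(\theta,F)=0$ for $\theta\notin\Lambda_j$. For $\theta\in\Lambda_j$, set
$$\ell_b(\theta,F)=\frac1{\lambda\rho_j}\Big[w_\theta(M)\Big(f_b+\Gamma_b\big(\Psi_{\theta,F}(M)-\mathcal E(M)\big)\Big)-(1-\lambda)f_b\Big].$$
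5. Update $P_{b+1}=\arg\min_{P\in\mathcal P}\{\alpha\langle P,\ell_b\rangle+\mathrm{KL}(P\|P_b)\}$.

Every $P_b$ is positive, because $\mathcal P$ contains a positive vector.

## 5. Theoretical Analysis

**Theorem 2.** *Under Assumptions 1–3, the following hold for every profile $\psi$.*

*(a) Algorithm 1 followed by Algorithm 2 achieves $\mathbb E\,\mathtt{rgt}\lesssim\mathcal R_\psi(T)$.*

*(b) Algorithm 1 followed by $\mathcal A_0$ achieves $\mathbb E\big[\mathtt{rgt}+T\|\hat G-G\|_\infty\big]\lesssim\mathcal I_\psi(T)$. Given subgradients of the costs, it runs in polynomial time.*

*The parameters are specified in Section 5.3.*

We first bound the model error. We then show that the correction (9) restores the convexity inequality needed by the kernel method. It follows that $\ell_b$ measures the learner's cost correctly and does not overestimate the benchmark's cost, up to terms of second order in $\eta$. The lemmas are proved in the appendices.

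### 5.1 Estimation Error

**Lemma 5.1.** *Let Algorithm 1 start at time 1, with $N\le T$. There is a known number $\eta\le2$ with $\eta\lesssim I^{-1/2}+\psi(k)$ such that, with probability at least $1-1/T$, we have $\|\hat G-G\|_\infty\le\eta$ and (3) holds for every $h\ge k$.*

### 5.2 Quadratic Sensitivity

In the next two lemmas, a layer $\Lambda$ and a point $\theta\in\Lambda$ are fixed.

**Lemma 5.2.** *We have $X\sim\nu$ and $M'\sim K$. Moreover,*
$$\mathbb E_{M\sim K}\,w_\theta(M)^2\le3,\qquad \mathbb E_{M\sim K_\theta}\|M-[M]\|_1\lesssim\frac1T,\qquad \mathbb E\big\|X-\mathbb E\big([M']\mid X\big)\big\|_1\lesssim\frac1T .$$

**Lemma 5.3.** *Assume (3), and put $r=8D^2\eta/\lambda$ and $r_1=16D^2/\lambda$. For all $M$ and all $\|F\|_1\le2$,*
$$\|\mathcal E(M)\|_h,\ \|\Psi_{\theta,\Delta}(M)\|_h\le r,\qquad \|\mathcal E(M)\|_1,\ \|\Psi_{\theta,F}(M)\|_1\le r_1 .$$
*Define*
$$Q(M)=[M]+\mathcal E(M)+[M]\Delta[M],\qquad Q_\theta(M)=[M]+\Psi_{\theta,\Delta}(M)+[M]\Delta[M].$$
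*Then every convex $\varphi$ that is 2-Lipschitz for $\|\cdot\|_1$ satisfies*
$$\mathbb E_{M\sim K_\theta}\,\varphi(Q_\theta(M))\le(1-\lambda)\,\mathbb E_{M\sim K}\,\varphi(Q(M))+\lambda\varphi(\theta)+\tilde{\mathcal O}(1/T). \tag{10}$$

**Lemma 5.4.** *Under Assumptions 1–3 and (3), Algorithm 2 satisfies, for every $M^*\in\mathbb M$,*
$$h\sum_{b=1}^n\big(\mathbb Ef_b-\varphi_b(M^*)\big)\lesssim\sqrt{hT}+T\bar\psi(h)+T\eta^2 .$$

### 5.3 Regret Decomposition and Final Result

*Proof of Theorem 2.* After exploration, run $n=\lfloor(T-N)/h\rfloor$ blocks and play zero in the remaining steps. Exploration and the remaining steps contribute at most $4U(N+h)$ to the regret. The failure event of Lemma 5.1 contributes at most $4U$ to the expected regret, and at most 2 to $T\,\mathbb E\|\hat G-G\|_\infty$. The best controller in $\mathbb M$ is not random, by Assumption 2.

For (a), let $h$ attain $\mathcal R_\psi(T)$, and take
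$$k=h,\qquad I=\lceil\sqrt{T/h}\,\rceil+\lceil4\log_2(4k)\rceil .$$
Then $N+h\lesssim\sqrt{hT}$ and $\eta^2\lesssim\sqrt{h/T}+\bar\psi(h)$. Lemma 5.4 gives the claim.

For (b), let $k$ attain $\mathcal I_\psi(T)$, and take
$$h=\lceil k^{2/3}T^{1/3}\rceil\ge k,\qquad I=\lceil(T/k)^{2/3}\rceil+\lceil4\log_2(4k)\rceil .$$
Then $N+h+\sqrt{hT}\lesssim k^{1/3}T^{2/3}$. Also $\eta\lesssim(k/T)^{1/3}+\psi(k)$ and $\bar\psi(h)\le k/h+\psi(k)\le(k/T)^{1/3}+\psi(k)$. Theorem 1 and Lemma 5.1 give the claim.

In either case, if $N+h>T$, we play zero throughout and report $\hat G=0$. The claimed bound then holds because it is $\gtrsim T$. ∎

## 6. Lower Bounds and the Price of Identification

**Theorem 3.** *Let $p\ge2$, and let $T$ exceed an absolute constant. Fix any profile $\psi$ and any randomized algorithm that satisfies Assumption 3.*

*(a) Some instance satisfying Assumptions 1–2 has $\mathbb E\,\mathtt{rgt}\gtrsim\mathcal R_\psi(T)$.*

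*(b) If the algorithm reports a model $\hat G$ after time $T$, some such instance has $\mathbb E\big[\mathtt{rgt}+T\|\hat G-G\|_\infty\big]\gtrsim\mathcal I_\psi(T)$.*

The hard systems have finite impulse response, and the cost functions may be announced in advance. The proof is in Appendix E.

**Corollary 1.** *Under the conditions of Theorem 3, the two minimax values are $\asymp\mathcal R_\psi(T)$ and $\asymp\mathcal I_\psi(T)$. In particular, the table in Section 1 holds, with $s$ regarded as fixed.*

*Proof.* Combine Theorems 2 and 3.

For $\psi(k)=e^{-k/\tau}$, we have $\bar\psi(h)\asymp\min\{1,\tau/h\}$. The minima are attained, up to logarithms, at $h=\tau^{2/3}T^{1/3}$ and $k=\tau$.

For $\psi(k)=(1+k)^{-s}$, put $s'=\min\{s,1\}$. Then $\bar\psi(h)\asymp h^{-s'}$, and the two terms in each minimum balance at $h=T^{1/(2s'+1)}$ and $k=T^{1/(3s+1)}$. ∎

**Remark 6.1.** Theorem 3(b) is not restricted to ETC. It allows adaptive experiments throughout the horizon and any estimator. Hence any regret guarantee that includes a term $T\|\hat G-G\|_\infty$ is $\gtrsim\mathcal I_\psi(T)$ in the worst case.

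For polynomial tails, it also constrains every algorithm with regret $\lesssim\mathcal R_\psi(T)$. Any model computed from the data of such an algorithm has worst-case expected error exceeding $\mathcal R_\psi(T)/T$ by a power of $T$. Our optimal algorithm does use a model, but it needs accuracy only of order $(\mathcal R_\psi(T)/T)^{1/2}$.

## 7. Conclusions

For bounded inputs, oblivious adversaries and the ADAC benchmark, we determined the minimax regret for every tail profile, with and without a charge for model error. The two rates agree for exponential tails and separate for all polynomial tails.

The main limitation is computational. Algorithm 2 keeps a number of weights exponential in $d$ and solves (9) exactly. We do not know whether $\mathcal R_\psi(T)$ is attainable in polynomial time when it is smaller than $\mathcal I_\psi(T)$. Our bounds also hold only in expectation, assume that $\psi$ is known, and are not sharp in $m,p,L,U$.

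## Appendix A. Technical Lemmas

Besides the inequalities of Hoeffding–Azuma and Pinsker, we use two classical facts.

**Lemma A.1 (Bernstein).** *A trigonometric polynomial $g$ of degree at most $k$ satisfies $\sup|g'|\le k\sup|g|$.*

**Lemma A.2 (entropic mirror descent).** *If $\alpha\ell_b\ge-1$ entrywise, then the iterates of Algorithm 2 satisfy, for every $P^*\in\mathcal P$,*
$$\sum_b\langle P_b-P^*,\ell_b\rangle\le\frac{\log(|\Theta||\mathcal V|)}\alpha+\alpha\sum_b\langle P_b,\ell_b^2\rangle .$$

*Proof.* Let $\tilde P\propto P_be^{-\alpha\ell_b}$. Since $e^{-x}\le1-x+x^2$ for $x\ge-1$,
$$\mathrm{KL}(P^*\|\tilde P)-\mathrm{KL}(P^*\|P_b)\le\alpha\langle P^*-P_b,\ell_b\rangle+\alpha^2\langle P_b,\ell_b^2\rangle .$$
The vector $P_{b+1}$ is the KL projection of $\tilde P$ onto $\mathcal P$, so $\mathrm{KL}(P^*\|P_{b+1})\le\mathrm{KL}(P^*\|\tilde P)$. Now sum over $b$. ∎

## Appendix B. Proof and Analysis for Section 3

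### Proof of Lemma 3.1

Write $\langle x\rangle=\frac1h\sum_{t\in\mathcal B}\|x_t\|$, so that $\langle x\rangle\le\|x\|_h$. Let $x^-$ and $x^0$ be the restrictions of a signal $x$ to the times before $\mathcal B$ and in $\mathcal B$. For a filter $F$, put
$$\bar\psi_F=\frac1h\sum_{k<h}\psi_F(k)=\sum_i\min\{i/h,1\}\,|F_i| .$$
Then
$$\langle Fx^0\rangle\le\|F\|_1\langle x\rangle,\qquad \langle Fx^-\rangle\le\bar\psi_F\,\sup_t\|x_t\| . \tag{11}$$
The function $\min\{i/h,1\}$ is subadditive in $i$, so $\bar\psi_{FF'}\le\bar\psi_F\|F'\|_1+\|F\|_1\bar\psi_{F'}$. We have $\bar\psi_M\le2DL/h$ and $\bar\psi_\Delta\le2\bar\psi(h)$. Hence $\bar\psi_{M\Delta}\lesssim\bar\psi(h)$.

If $\|x_0\|\le\varrho-1$, then for every vector $x$,
$$\|\mathrm{sat}_\varrho(x_0+x)-x_0\|\le\|x\|,\qquad \|\mathrm{sat}_\varrho(x_0+x)-x_0-x\|\le(\|x\|-1)_+\le\|x\|^2 . \tag{12}$$
Let $\delta=\hat z-z$. Since $y-\hat Gu=z+\Delta u$ and $\|\Delta u\|_h\le\eta U$, (12) gives
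$$\|\delta\|_h\le\eta U,\qquad \langle M(\delta-\Delta u)\rangle\le2D(\eta U)^2 .$$
Since $\|E\hat z\|_h\le2r$, it also gives $\langle\mathrm{sat}_1(E\hat z)-E\hat z\rangle\le4r^2$.

Let $v=u-Mz$, so that $\sup_t\|v_t\|\lesssim1$. On $\mathcal B$ we have $v=M\delta+\mathrm{sat}_1(E\hat z)$, and therefore $\|v^0\|_h\lesssim r$. On $\mathcal B$ we also have the identity
$$u-Qz=M(\delta-\Delta u)+M\Delta v^0+M\Delta v^-+E\delta+\big(\mathrm{sat}_1(E\hat z)-E\hat z\big).$$
The averages $\langle\cdot\rangle$ of the five terms are $\lesssim\eta^2$, $\eta r$, $\bar\psi(h)$, $\eta r$ and $r^2$, respectively. Applying (11) to $G$, with $\|Q\|_1\lesssim1$, we obtain
$$\langle u-Qz\rangle+\langle G(u-Qz)\rangle\lesssim r^2+\bar\psi(h). \tag{13}$$
Since $y-(z+GQz)=G(u-Qz)$, the Lipschitz property proves (5).

The trajectory of $Q+V$ differs from the realized one by $Vz-(u-Qz)$ in the input, and by $GVz-G(u-Qz)$ in the output. Moreover,
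$$\langle Vz-V\hat z\rangle+\langle GVz-\hat GV\hat z\rangle\le2\|V\delta\|_h+\|\Delta Vz\|_h\lesssim\eta\|V\|_h .$$
The subgradient inequality at $(y_t,u_t)$, together with $\|a_t\|,\|b_t\|\le1$ and (13), proves (6). ∎

## Appendix C. Proof and Analysis for Section 4

### Proof of Lemma 4.1

It suffices to find one layer carrying at least half the mass of a given distribution $q$. We can then repeat on the normalized remainder, at most $J$ times.

For a nonempty set $S$ with conditional mean $\mu_S$, put
$$H(S)=T^{-2}I_d+\sum_{\theta\in S}q(\theta)(\theta-\mu_S)(\theta-\mu_S)^\top .$$
Start with $S$ equal to the support of $q$. While some $\theta\in S$ has $\|\theta-\mu_S\|_{H(S)^{-1}}>R$, delete that point. The process stops at a nonempty set, since a singleton has no such point.

Recentering at the new mean can only decrease the scatter matrix, so
$$H(S\setminus\theta)\preceq H(S)-q(\theta)(\theta-\mu_S)(\theta-\mu_S)^\top .$$
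Each deletion therefore multiplies $\det H$ by at most $1-q(\theta)R^2\le e^{-q(\theta)R^2}$. The determinant starts at no more than $(D^2+T^{-2})^d$ and never falls below $T^{-2d}$. So the deleted mass is at most $d\log(1+D^2T^2)/R^2=1/2$.

For the final set, $\Sigma\succeq H(S)$, which gives the required bound. ∎

## Appendix D. Proof and Analysis for Section 5

### D.1 Proof of Lemma 5.1

Fix the input direction $e$. The points $\pm\omega_l$ are $8k$ equally spaced frequencies.

*Each frequency is unjammed in at least half of the rounds.* During exploration $\|y_t\|\le2$, so Parseval's identity gives $\sum_l\|Y_l\|^2\le8$. The jammed frequencies thus have $q$-mass at most $1/8$ in every round. The total weight after $I$ rounds is at most $4k(9/8)^I$. Hence each $l$ is jammed at most $\log_2(4k)+I\log_2(9/8)\le I/2$ times.

In an unjammed round $\|X_l\|\le8/\kappa$, so the corresponding term of $\Phi$ has slope $-1$ on $[-2,2]$. The other terms are nonincreasing. By the choice of $\hat g$, for every $g\in[-2,2]$,
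$$|\hat g-g|\le\frac2I|\Phi(\hat g)-\Phi(g)|\le\frac4I|\Phi(g)| . \tag{14}$$

*The errors are symmetric.* Consider the same experiment, with the same signs but without saturating the input. By Hoeffding's inequality, each input exceeds 1 with probability at most $2e^{-1/(2\kappa^2)}=1/(2T^2)$. The two experiments therefore coincide with probability at least $1-1/(2T)$.

In the unsaturated experiment, linearity gives $X_l=g_l+\sigma_l\zeta_l$. Here $\zeta_l$ is determined by $z$, the earlier rounds and the other signs, and
$$g_l=\frac1{4k}\sum_{\tau=1}^{8k}e^{-\mathrm j\omega_l\tau}\sum_{i=1}^{\tau+k-1}G_ie\,\cos(\omega_l(\tau-i))$$
is the same in every round. We have $\|g_l\|\le2$.

Let $G^{\le k}$ be the truncation of $G$ to lags at most $k$. These lags appear for every $\tau$, and by orthogonality they contribute exactly $G^{\le k}(\omega_l)e$. Hence
$$\|g_l-G^{\le k}(\omega_l)e\|\le2\psi(k).$$

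If $g$ is a real coordinate of $g_l$, then $\Phi(g)$ is a sum of $I$ conditionally symmetric terms, each bounded by $8/\kappa+2$. By Azuma's inequality, $|\Phi(g)|\lesssim\sqrt I$ holds for all $8kmp$ coordinates with probability at least $1-1/(2T)$. On both events, (14) shows that every estimate is within $\tilde{\mathcal O}(I^{-1/2}+\psi(k))$ of the corresponding coordinate of $G^{\le k}(\omega_l)e$.

*From the grid to all frequencies.* The filter $G^{\le k}$ is feasible in the linear program. So the entries of $\hat G-G^{\le k}$ are $\lesssim I^{-1/2}+\psi(k)$ at all the points $\pm\omega_l$. Every frequency is within $\pi/(8k)$ of such a point. By Lemma A.1, the supremum of each entry is at most $(1-\pi/8)^{-1}$ times its maximum on the grid.

Finally, use (2) and $\|G-G^{\le k}\|_1\le\psi(k)$. All constants are explicit, and $\eta$ may be capped at 2 because $\|\Delta\|_1\le2$. ∎

### D.2 Proof of Lemma 5.2

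The identity $(1-\lambda)^2\frac\lambda{2-\lambda}+\lambda^2=\frac\lambda{2-\lambda}$ gives $X\sim\nu$. Averaging (7) over the symmetric variable $\xi$ gives $\pi$. So $\theta'\sim\pi$ independently of $X'$, and $M'\sim K$.

The Gaussians $K_\theta$ and $K_{\theta'}$ have the same covariance. The squared Mahalanobis distance between their means is at most
$$\frac{4\lambda^2R^2\,(2-\lambda)R^2R_1^2}{(1-\lambda)^2\lambda}\le32\lambda R^4R_1^2=1 .$$
Therefore $\int K_\theta^2/K_{\theta'}\le\exp(1)$. Convexity of $x\mapsto1/x$ gives $\mathbb E_Kw_\theta^2=\int K_\theta^2/K\le3$.

Suppose that $\|x\|_{\Sigma^{-1}}\le1/R$. The distribution (7) with $\xi=x$ has mean
$$\mu+x-T^{-2}\Sigma^{-1}x\in\mathbb M,\qquad\text{where}\quad\|T^{-2}\Sigma^{-1}x\|_1\le\frac{\sqrt d}{TR}\le\frac1T . \tag{15}$$
In particular, $\mu+x\in2\mathbb M$.

We have $\mathbb P(\chi^2_d>R_1^2)\le2^{d/2}e^{-R_1^2/4}\le T^{-2}$. So each of $\xi$ and $X-\mu$ has $\Sigma^{-1}$-norm at most $1/R$, except with probability $T^{-2}$. All the vectors involved have second moments $\lesssim1$. By Cauchy–Schwarz, the exceptional events contribute $\tilde{\mathcal O}(1/T)$ to first moments.

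Outside the exceptional event, $(1-\lambda)X+\lambda\theta\in2\mathbb M$. This proves the second bound, and also $\mathbb E\|M'-[M']\|_1\lesssim1/T$. Finally,
$$\mathbb E(M'-X\mid X',\xi)=\lambda\big(\mathbb E(\theta'\mid\xi)-\mu-\xi\big)$$
has expected norm $\lesssim1/T$ by (15). Since $X$ is a function of $(X',\xi)$, the third bound follows. ∎

### D.3 Proof of Lemma 5.3

In either norm, $\|[M]F[M]\|\le4D^2\|F\|$. So (8) gives
$$\|\Psi_{\theta,F}(M)\|\le(1-\lambda)\sup\|\mathcal E\|+8D^2\|F\| .$$
Inserting this into (9) bounds $\mathcal E$. The same inequality then bounds $\Psi$.

Let $M=(1-\lambda)X+\lambda\theta$, which has density $K_\theta$. By (8),
$$Q_\theta(M)=(1-\lambda)\,\mathbb E\big(Q(M')\mid X\big)+\lambda\theta+\big([M]-M\big)+(1-\lambda)\Big(X-\mathbb E\big([M']\mid X\big)\Big).$$
By Lemma 5.2, the last two terms have expected norm $\lesssim1/T$. Remove them using the Lipschitz property. Then convexity, Jensen's inequality and $M'\sim K$ give (10). ∎

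### D.4 Proof of Lemma 5.4

Choose $\theta\in\Theta$ within $1/T$ of $M^*$. Since $\|\Delta\|_1\le2$, some distribution $\beta$ on $\mathcal V$ has mean $\Delta$. Let $P^*$ be the product of the point mass at $\theta$ and $\beta$. By (3), $P^*\in\mathcal P$.

Fix a block, drop the subscript $b$, and condition on the past. Then $f$ and $\Gamma$ are deterministic functions of $(j,M)$.

*Range and variance.* We have $|f-C_0|\le1+2U$. For every controller $\vartheta$ in the drawn layer and every $F\in\mathcal V$, Lemma 5.3 gives $|\Gamma(\Psi_{\vartheta,F}-\mathcal E)|\le8r_1$. So $f$ and $f+\Gamma(\Psi_{\vartheta,F}-\mathcal E)$ lie in $[0,2C_0]$. Likewise $\varphi(\theta)\ge0$.

Since $\rho_j\ge(p_j+\gamma)/2$, we get $\alpha\ell\ge-1$. By Lemma 5.2,
$$\mathbb E\langle P,\ell^2\rangle\le\sum_j\frac{p_j}{\lambda^2\rho_j}\,4C_0^2\,(3+1)\le\frac{32JC_0^2}{\lambda^2}\lesssim1 . \tag{16}$$

*The learner's loss.* The filter $\Psi_{\vartheta,F}$ is affine in $F$, and $\Gamma$ is linear. Hence (9) makes the $\Gamma$-terms cancel in $\langle P,\ell\rangle$. Since $\sum_\vartheta\pi(\vartheta)w_\vartheta=1$, what remains is
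$$\langle P,\ell\rangle=\frac{p_j}{\rho_j}\,f .$$
The normalizer $\sum_j(p_j+\gamma)$ is within $n^{-1/2}$ of 1, so $\sum_j|\rho_j-p_j|\le2n^{-1/2}$. Therefore
$$\mathbb Ef\le\mathbb E\langle P,\ell\rangle+4C_0n^{-1/2}. \tag{17}$$

*The benchmark's loss.* If $\theta$ lies in no layer, then $\langle P^*,\ell\rangle=0\le\varphi(\theta)$. Otherwise, using the objects of its layer,
$$\lambda\,\mathbb E\langle P^*,\ell\rangle=\mathbb E_{M\sim K_\theta}\big[f+\Gamma(\Psi_{\theta,\Delta}(M)-\mathcal E(M))\big]-(1-\lambda)\,\mathbb E_{M\sim K}f .$$
Apply (6) to the first term, with $V=\Psi_{\theta,\Delta}(M)-\mathcal E(M)$ and $\|V\|_h\le2r$. Apply (5) to the second term. The right side is then at most
$$\mathbb E_{K_\theta}\varphi(Q_\theta(M))-(1-\lambda)\,\mathbb E_K\varphi(Q(M))+\tilde{\mathcal O}\big(r^2+\bar\psi(h)\big).$$
Now use (10), together with $1/\lambda\lesssim1$, $r\lesssim\eta$ and $1/T\le\bar\psi(h)$. In both cases we obtain
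$$\mathbb E\langle P^*,\ell\rangle\le\varphi(M^*)+\tilde{\mathcal O}\big(\eta^2+\bar\psi(h)\big). \tag{18}$$

*Summation.* We have $\alpha\asymp n^{-1/2}$ and $\log(|\Theta||\mathcal V|)\lesssim1$. Lemma A.2 and (16)–(18) give
$$\sum_b\big(\mathbb Ef_b-\varphi_b(M^*)\big)\lesssim\sqrt n+n\big(\eta^2+\bar\psi(h)\big).$$
Multiply by $h$ and use $nh\le T$. ∎

## Appendix E. Proof and Analysis for Section 6

### E.1 Two Systems That Are Costly to Distinguish

We use the first input coordinate, written $u_t$, and the first two outputs. All other entries of $G$ and $z$ are zero.

Fix $1\le k\le T/2$, put $a=\psi(k-1)/2$, and let $0<\epsilon_0\le a$. Set
$$\epsilon=\frac{\epsilon_0}{60UJ^{3/2}},\qquad \sigma=\frac1{6J},\qquad \bar u_t=\frac1k\sum_{i=1}^ku_{t-i}.$$
For $\chi=\pm1$, consider the system
$$y^1_t=z^1_t+\chi\epsilon\,\bar u_t,\qquad y^2_t=\tfrac12+a\,u_{t-k},$$
so that $z^2_t=1/2$. Its impulse response is supported on lags $1,\dots,k$ and has norm $\epsilon+a\le\psi(k-1)$. It therefore belongs to $\mathcal G_\psi$.

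Let $t'$ be $t$ with its lowest nonzero binary digit set to zero. Following [15], take
$$z^1_0=0,\qquad z^1_t=z^1_{t'}+\sigma\xi_t,$$
with independent standard Gaussians $\xi_t$. Each $z^1_t$ has variance at most $J\sigma^2$. Hence
$$\mathbb P\big(\max_t|z^1_t|>1/2\big)\le2Te^{-4.5J}\le(UT)^{-5}.$$

The actual instance clips $z^1$ to $[-1/2,1/2]$, so that Assumption 2 holds. Below, each objective is bounded from below by a function of the learner's decisions with values in $[0,3UT]$. Clipping changes its expectation by at most $3(UT)^{-4}$, which is negligible for the parameters we choose. So we may compute with the laws $\mathbb P_\pm$ of the unclipped interaction. A lower bound on average over $z$ implies one for some fixed $z$.

Define
$$S=\frac1k\sum_{t=k+1}^T|u_t-u_{t-k}| .$$
Since $\bar u_{t+1}-\bar u_t=(u_t-u_{t-k})/k$, the total variation of $\bar u_0,\dots,\bar u_T$ is at most $U+S$. Every unit interval lies in at most $J$ of the intervals $[t',t]$, one for each length. Hence
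$$\sum_t(\bar u_t-\bar u_{t'})^2\le2UJ\,(U+S).$$

Given the past, $y^1_t$ is Gaussian with mean $y^1_{t'}+\chi\epsilon(\bar u_t-\bar u_{t'})$ and variance $\sigma^2$. The second output is determined by the inputs, and the costs below do not depend on $\chi$. The chain rule gives
$$\mathrm{KL}(\mathbb P_+\|\mathbb P_-)=\frac{2\epsilon^2}{\sigma^2}\,\mathbb E_+\sum_t(\bar u_t-\bar u_{t'})^2\le\frac{\epsilon_0^2}{25}\,(1+\mathbb E_+S).$$
By Pinsker's inequality, every algorithm satisfies
$$\mathbb E_+S>\epsilon_0^{-2}\qquad\text{or}\qquad\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le\tfrac15 . \tag{19}$$

### E.2 Proof of Theorem 3(a)

Take $\epsilon_0=\min\{a,(ak/T)^{1/3}\}$ and
$$c_t(y,u)=\tfrac12\Big[y^1+\big(|u|-\tfrac12\big)_++\mathbf 1\{t>k\}\,\big|y^2-\tfrac12-au\big|\Big].$$
These costs satisfy Assumption 2. The controller $u_t=-\chi z^2_t=-\chi/2$ belongs to $\mathbb M$ and pays nothing in the last two terms. Comparing with it, and writing $\beta_t=\min\{T-t,k\}/k$, we get
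$$2\,\mathtt{rgt}\ge\sum_{t=1}^T\Big[\epsilon\beta_t\big(\chi u_t+\tfrac12\big)+\big(|u_t|-\tfrac12\big)_+\Big]+akS .$$
Every bracket is nonnegative, because $\epsilon\beta_t\le1$. It is at least $\epsilon/2$ when $t\le T-k$ and $\chi u_t\ge0$. Let $W_\chi$ count these times. Then
$$2\,\mathtt{rgt}\ge\tfrac\epsilon2W_\chi+akS .$$

In the first case of (19), $ak\,\mathbb E_+S\ge ak/\epsilon_0^2\ge\epsilon_0T$. In the second case,
$$\mathbb E_+W_++\mathbb E_-W_-\ge\tfrac45(T-k)\ge\tfrac25T .$$
So one of the two systems has $\mathbb E\,\mathtt{rgt}\gtrsim\epsilon_0T$.

It remains to choose $k$. Put $\varepsilon=\mathcal R_\psi(T)/T$. Since $1/h\le\bar\psi(h)\le1$, we have $T^{-1/3}\le\varepsilon\le2$. Let $h=\lfloor\varepsilon^2T/16\rfloor$. For $T\ge4096$, this is a positive integer in $[\varepsilon^2T/32,\,T/4]$.

The definition of $\mathcal R_\psi$ forces $\bar\psi(h)\ge3\varepsilon/4$, that is, $\sum_{k=1}^h\psi(k-1)\ge3\varepsilon h/4$. Comparing with the harmonic sum, some $k\le h$ satisfies
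$$k\,\psi(k-1)\ge\frac{3\varepsilon h}{4(1+\log T)} .$$
For this $k$, we have $a\gtrsim\varepsilon$ and $ak\gtrsim\varepsilon^3T$. Hence $\epsilon_0\gtrsim\varepsilon$, as required. ∎

### E.3 Proof of Theorem 3(b)

Take $\epsilon_0=\min\{a,(k/T)^{1/3}\}$ and $c_t(y,u)=|u|$. Comparing with $M=0$ gives
$$\mathtt{rgt}\ge\sum_t|u_t|\ge kS/2 .$$
Let $\hat g$ be the $(1,1)$ entry of the reported frequency response at $\omega=0$. The true entry is $\chi\epsilon$, so
$$\mathtt{rgt}+T\|\hat G-G\|_\infty\ge\tfrac k2S+\epsilon T\,\mathbf 1\{\chi\hat g\le0\}.$$

In the first case of (19), the first term has expectation at least $\epsilon_0T/2$ under $\mathbb P_+$. In the second case, $\mathbb P_+(\hat g\le0)+\mathbb P_-(\hat g\ge0)\ge4/5$. So the expectation is $\gtrsim\epsilon_0T$ for one of the two systems.

Put $\varepsilon=\mathcal I_\psi(T)/T\in[T^{-1/3},2]$, and take $k=\lfloor\varepsilon^3T/64\rfloor+1\le T/2$. Then $(k/T)^{1/3}\ge\varepsilon/4$. If $k=1$, then $\psi(k-1)=1\ge\varepsilon/2$. Otherwise, the definition of $\mathcal I_\psi$ applied at $k-1$ gives $\psi(k-1)\ge3\varepsilon/4$. In both cases $\epsilon_0\ge\varepsilon/4$, which completes the proof. ∎
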